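# A Short Proof of Asymptotic Security for Finite Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short proof of the asymptotic security theorem of Sasahara and Sandberg. The setting is a signaling game with pure strategies on a finite Markov decision process in which different actions induce different transition laws. The theorem says that a detection-averse attacker almost surely ends up acting as a benign sender would after the same state history. It is derived here from one telescoping sum, without martingale convergence or the conditional Borel–Cantelli lemma. The original assumption on the limiting belief is replaced by a weaker one, a positive prior on the attacker. The same sum bounds the expected number of attacks made while the defender's belief is below a given level.

## I. INTRODUCTION

A defender who knows the stochastic model of a control system can compare the observed states with that model and estimate the probability that an intruder is present. Noise lets the intruder hide for some time. For risk assessment, one needs to know whether she can keep attacking and stay hidden forever.

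Sasahara and Sandberg [1, Theorem 2] showed that she cannot, for finite Markov decision processes whose actions are statistically distinguishable. Their proof passes through three lemmas, Doob's convergence theorem, an assumption that the belief on the true type does not vanish, and the conditional Borel–Cantelli lemma. The aim of this note is to reach the same conclusion directly.

The argument follows the square root of the defender's odds that the sender is benign. This quantity is nonnegative, and it is finite when the attacker has positive prior. It stays put when the attacker imitates the benign sender, and each attack removes at least a fixed fraction of it on average. Hence its values at the attack times have a finite sum. An attacker who keeps it away from zero can therefore attack only finitely often.

Square roots of likelihood ratios are a classical tool, and I claim no novelty for the tool. They go back to Kakutani [2] for independent observations and to Kabanov, Liptser, and Shiryaev [3] for dependent ones. Vovk [4] uses them to give pathwise results on merging of opinions, a subject that originates with Blackwell and Dubins [5]. The closest calculation I know is that of Chen and Gündüz [6, Appendix A.2]. They combine the same telescoping sum with supermartingale convergence to prove the reliability of a coding scheme over a Markov decision process. Relative entropy plays a similar role in sequence prediction [7] and in reputation games [8]. The contribution here is to show that the telescoping sum alone suffices for asymptotic security.

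Sasahara and Sandberg also published a journal version [9]. As I recall it, that version also rests on martingale convergence and proves that the limiting belief is positive. I did not have it at hand, so the detailed comparisons refer to [1].

Section II recalls the game, and Section III states the results. Section IV evaluates the bound on an example and compares the proofs, and Section V concludes. Appendix A settles a point of notation in [1], and Appendix B gives the proofs.

### Notation

A sequence $(x_1,\dots,x_k)$ is written $x_{1:k}$. The discrete distance $d(a,a')$ is $0$ if $a=a'$ and $1$ otherwise. For probability vectors $u,v$ on a finite set, the squared Hellinger distance is

$$
h(u,v):=\frac12\sum_y\Big(\sqrt{u(y)}-\sqrt{v(y)}\Big)^2=1-\sum_y\sqrt{u(y)v(y)}. \tag{1}
$$

The first expression shows that $h(u,v)>0$ whenever $u\ne v$.

## II. MODELING USING DYNAMIC SIGNALING GAMES

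### A. System Description

The model is that of [1]. The sets $\mathcal X$ of states, $\mathcal A$ of actions, and $\mathcal R$ of reactions are finite, and the initial state $x_0$ is public. The sender has a type $\theta\in\{\mathrm b,\mathrm m\}$, benign or malicious. At step $k\ge1$, the sender picks an action $a_k$ and the receiver (the defender) picks a reaction $r_k$. The state $x_k$ is then drawn from $p(\cdot\mid x_{k-1},a_k,r_k)$.

**Assumption 1.** If $a\neq a'$, then $p(\cdot\mid x,a,r)\neq p(\cdot\mid x,a',r)$ for all $x$ and $r$.

By finiteness, Assumption 1 provides a constant $\delta>0$ such that

$$
h\big(p(\cdot\mid x,a,r),\,p(\cdot\mid x,a',r)\big)\ \ge\ \delta\, d(a,a')\qquad\text{for all }x,r,a,a'. \tag{2}
$$

Each player uses a pure strategy that depends on the past states and on that player's own past choices. Given a profile $s=(s^{\rm s},s^{\rm r})$, a state history therefore determines all choices recursively:

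$$
a^\theta_k=s^{\rm s}_k(\theta,x_{1:k-1},a^\theta_{1:k-1}),\qquad r_k=s^{\rm r}_k(x_{1:k-1},r_{1:k-1}). \tag{3}
$$

Under type $\theta$, the next state has the law

$$
p^\theta_k(\cdot\mid x_{1:k-1})=p(\cdot\mid x_{k-1},a^\theta_k,r_k). \tag{4}
$$

Let $P_\theta$ be the resulting law of the state sequence $(X_k)$, with expectation $\mathbb E_\theta$. Let $A^{\rm b}_k$, $A^{\rm m}_k$, and $R_k$ be the values of (3) at $X_{1:k-1}$. Put

$$
D_k:=d(A^{\rm b}_k,A^{\rm m}_k),
$$

and call step $k$ an *attack* if $D_k=1$.

*Remark.* In [1, Theorem 2], the benign action is written with the malicious sender's information set as its argument. This is $A^{\rm b}_k$ when the benign rule is expressed as a function of the states alone. By (3), every pure strategy can be so expressed without changing play, beliefs, or payoffs. The proof in [1] needs this reading, since it treats that action as the one generating $p^{\rm b}_k$. If the benign rule were instead fed the attacker's record of past actions, the statement would be false, as Appendix A shows.

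### B. Signaling Game Setup

Fix a prior $\pi_0$ on the two types. A belief system $\pi$ is *consistent* with $s$ if

$$
\pi_k(\theta;x_{1:k})=\frac{p^\theta_k(x_k\mid x_{1:k-1})\,\pi_{k-1}(\theta;x_{1:k-1})}{\sum_{\phi}p^\phi_k(x_k\mid x_{1:k-1})\,\pi_{k-1}(\phi;x_{1:k-1})} \tag{5}
$$

whenever the denominator is nonzero. Write $\mu_k:=\pi_k(\mathrm m;X_{1:k})$ for the belief that an attacker is present.

Given instantaneous utilities $U^{\rm s}$ and $U^{\rm r}$, the payoff of type $\theta$ at step $k$ is $\mathbb E_\theta[U^{\rm s}(\theta,X_k,A^\theta_k,R_k)]$. The receiver's payoff at that step is

$$
\sum_\theta\mathbb E_\theta\big[U^{\rm r}(\theta,X_k,A^\theta_k,R_k)\,\pi_k(\theta;X_{1:k})\big].
$$

A profile with a consistent belief system is a *Bayesian-Nash equilibrium* if the time averages of these payoffs converge and no unilateral admissible deviation raises the deviator's limit, with $\pi$ held fixed. Equilibrium enters the main theorem only through Definition 1 below.

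## III. ANALYSIS

### A. Belief's Asymptotic Behavior

Define

$$
Z_k:=\sqrt{\frac{1-\mu_k}{\mu_k}}.
$$

The main theorem rests on the following estimate alone.

**Lemma 1.** Suppose that Assumption 1 holds and $\mu_0>0$. For every strategy profile and consistent belief system,

$$
\mathbb E_{\rm m}\Big[\sum_{k=1}^\infty Z_{k-1}D_k\Big]\ \le\ \frac{Z_0}{\delta}. \tag{6}
$$

The calculation behind the lemma also recovers a standard fact about Bayesian beliefs. It is recorded for comparison with [1] and is not used to prove the main theorem.

**Theorem 1.** Suppose that $\pi_0(\theta)>0$. For every strategy profile and consistent belief system, $\pi_k(\theta;X_{1:k})$ converges $P_\theta$-almost surely to a positive limit.

### B. Definition of Detection-averse Utilities

**Definition 1** ([1]). The utilities $(U^{\rm s},U^{\rm r})$ are *detection-averse* if, for every Bayesian-Nash equilibrium and consistent belief system,

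$$
\limsup_{k\to\infty}\mu_k<1\qquad P_{\rm m}\text{-a.s.}
$$

The definition in [1] asks that $\lim_k\mu_k<1$, which implies the condition above. With the upper limit, convergence need not be established first.

### C. Asymptotic Security

**Theorem 2.** Suppose that Assumption 1 holds and $\mu_0>0$. For every strategy profile and consistent belief system, $P_{\rm m}$-almost surely,

$$
\limsup_{k\to\infty}\mu_k<1\quad\Longrightarrow\quad A^{\rm m}_k=A^{\rm b}_k\ \text{ for all sufficiently large }k.
$$

In particular, if the utilities are detection-averse, then at every Bayesian-Nash equilibrium

$$
d(A^{\rm b}_k,A^{\rm m}_k)\to0\qquad P_{\rm m}\text{-a.s.}
$$

This contains [1, Theorem 2]. In place of $\mu_0>0$, that theorem uses [1, Assumption 2]: for every type, profile, and consistent belief system, the belief on the true type tends to zero with probability zero. That assumption forces $\mu_0>0$. Indeed, if $\mu_0=0$, the constant system $\pi_k\equiv\pi_0$ satisfies (5) and has $\mu_k\equiv0$.

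Transition probabilities are allowed to vanish, and no recurrence or stationarity of play is required.

## IV. NUMERICAL EXAMPLE AND DISCUSSION

### A. Numerical Example

For $\beta\in(0,1)$, let $N_\beta$ count the attacks at steps $k$ with $\mu_{k-1}\le\beta$. At each such step, $Z_{k-1}\ge\sqrt{(1-\beta)/\beta}$. Under the hypotheses of Lemma 1, it follows that

$$
\mathbb E_{\rm m}[N_\beta]\ \le\ \frac1\delta\sqrt{\frac{(1-\mu_0)\,\beta}{\mu_0\,(1-\beta)}}.
$$

In the first example of [1], the benign action has transition rows $(0.9,0.1)$ and $(0.8,0.2)$. The malicious action has rows $(0.8,0.2)$ and $(0.7,0.3)$, and $\mu_0=0.1$. One may take

$$
\delta=1-\sqrt{0.56}-\sqrt{0.06}\approx0.00672.
$$

Thus $\mathbb E_{\rm m}[N_{1/2}]\le3/\delta<447$ for every strategy profile with consistent beliefs. The bound is not claimed to be tight, but it requires no computation of an equilibrium.

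### B. Discussion: Comparison of the Proofs

The proof in [1] has five stages:

1. Jensen's inequality shows that the belief is a submartingale.
2. Doob's theorem gives a limit.
3. A zero limit is excluded by assumption, so the Bayes factor tends to one.
4. Detection aversion and finiteness show that both types eventually give the observed transition the same probability.
5. The conditional Borel–Cantelli lemma turns this into equality of the actions.

The last stage is needed because two different transition laws can agree at the state that happens to occur. The proof of Lemma 1 averages over the next state, so it compares the two laws in full, and $D_k$ appears at once. Summing then replaces the study of the limiting belief. The only limit theorem used is monotone convergence.

The general theory offers other routes, each with more ingredients. The theorems of [3] and [5] are themselves proved by martingale convergence. The entropy route [7], [8] needs the chain rule and an inequality bounding a distance by relative entropy. The normalized products of [4] need a separate case for disjoint supports, and a further step to pass from bounded capital to an almost sure statement. Here the corresponding work is the expansion of the square in (1).

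## V. CONCLUSION

For a finite Markov decision process with distinguishable actions and a positive prior on the attacker, asymptotic security under pure strategies follows from the single estimate (6). The estimate holds for every strategy profile with consistent beliefs, and it also bounds the expected number of attacks made at low belief.

## APPENDIX A: EXAMPLE CONCERNING THE BENIGN ACTION

This appendix justifies the remark in Section II-A and plays no part in the proof of Theorem 2. It gives a game satisfying all hypotheses of [1, Theorem 2] in which $A^{\rm b}_k$ cannot be replaced by $s^{\rm s}_k(\mathrm b,X_{1:k-1},A^{\rm m}_{1:k-1})$.

Take $\mathcal X=\mathcal A=\mathcal R=\{0,1\}$, $p(1\mid x,a,r)=(1+a)/3$, and $\mu_0=1/2$. All pure strategies are admissible. The utilities are

$$
U^{\rm s}(\mathrm b,\cdot)=0,\quad U^{\rm s}(\mathrm m,\cdot)=1-r,\quad U^{\rm r}(\mathrm b,\cdot)=9(1-r),\quad U^{\rm r}(\mathrm m,\cdot)=r.
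$$

Assumption 1 is clear, and [1, Assumption 2] holds by Theorem 1.

*The utilities are detection-averse.* Fix an equilibrium, and put $Q=P_{\rm b}+P_{\rm m}$ and $g_k=\mu_k^2-9(1-\mu_k)^2$. Neither depends on the receiver's strategy. Since $P_{\rm m}(x_{1:k})=\mu_kQ(x_{1:k})$, the receiver's payoff at step $k$ is

$$
\int\big[9(1-\mu_k)^2+R_kg_k\big]\,dQ.
$$

The odds $\mu_k/(1-\mu_k)$ are integer powers of $2$. Hence $\mu_k\le2/3$ or $\mu_k\ge4/5$, and so $|g_k|\ge1/4$. By Theorem 1, $g_k$ converges $Q$-almost everywhere to some $g$, and $|g|\ge1/4$.

Let $B=\{g>0\}$. By bounded convergence, the payoff above equals

$$
c-\int|R_k-\mathbf 1_B|\,|g|\,dQ+o(1),
$$

where $c$ does not depend on the receiver's strategy. The rule $R_k=\mathbf 1\{g_{k-1}>0\}$ attains the limit $c$. The equilibrium strategy must therefore satisfy

$$
\frac1T\sum_{k\le T}\int|R_k-\mathbf 1_B|\,dQ\to0.
$$

It follows that the malicious type earns $1-P_{\rm m}(B)$, and that she would earn $1-P_{\rm b}(B)$ by copying the benign rule. Hence $P_{\rm m}(B)\le P_{\rm b}(B)$.

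On the other hand, $g_k>0$ means $P_{\rm m}(x_{1:k})>3P_{\rm b}(x_{1:k})$. Summing over such histories and letting $k\to\infty$ gives $P_{\rm m}(B)\ge3P_{\rm b}(B)$. Thus $P_{\rm m}(B)=0$, and $\lim_k\mu_k\le2/3$ holds $P_{\rm m}$-almost surely.

*An equilibrium.* Let the malicious type play $1$ at the first step and $0$ afterwards. Let the benign type play $0$ at the first step and afterwards repeat the first action in her record. Let the receiver always play $0$.

Then $\mu_k\le2/3$, so $g_k<0$ and the reaction is optimal at each step. Both sender types get their largest possible payoff, so the profile is an equilibrium. For every $k\ge2$,

$$
A^{\rm m}_k=A^{\rm b}_k=0,\qquad\text{whereas}\qquad s^{\rm s}_k(\mathrm b,X_{1:k-1},A^{\rm m}_{1:k-1})=1.
$$

## APPENDIX B: PROOFS

*Proof of Lemma 1.* Work under $P_{\rm m}$, and abbreviate $p^\theta_k(\cdot\mid X_{1:k-1})$ to $p^\theta_k$. Almost surely $p^{\rm m}_k(X_k)>0$ for all $k$. Since $\mu_0>0$, induction shows that (5) applies at every step and that $\mu_k>0$. Dividing its two instances gives

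$$
Z_k=Z_{k-1}\sqrt{p^{\rm b}_k(X_k)/p^{\rm m}_k(X_k)}.
$$

Given $X_{1:k-1}$, the state $X_k$ has law $p^{\rm m}_k$. Hence, by (1),

$$
\mathbb E_{\rm m}[Z_k\mid X_{1:k-1}]=Z_{k-1}\sum_y\sqrt{p^{\rm b}_k(y)\,p^{\rm m}_k(y)}=Z_{k-1}\big(1-h(p^{\rm b}_k,p^{\rm m}_k)\big), \tag{7}
$$

where states with $p^{\rm m}_k(y)=0$ contribute nothing to the sum. By (2) and (4), $h(p^{\rm b}_k,p^{\rm m}_k)\ge\delta D_k$. Each $Z_k$ takes finitely many values, so taking expectations yields

$$
\delta\,\mathbb E_{\rm m}[Z_{k-1}D_k]\le\mathbb E_{\rm m}[Z_{k-1}]-\mathbb E_{\rm m}[Z_k].
$$

Summed over $k\le T$, the right side is $Z_0-\mathbb E_{\rm m}[Z_T]\le Z_0$. Monotone convergence gives (6). ∎

*Proof of Theorem 1.* By symmetry, take $\theta=\mathrm m$. Identity (7) does not use Assumption 1, and it shows that $(Z_k)$ is a nonnegative supermartingale. Every nonnegative supermartingale converges almost surely to a finite limit [10, Sec. 4.2]. Hence $\mu_k=1/(1+Z_k^2)$ has a positive limit. ∎

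*Proof of Theorem 2.* By Lemma 1, the series $\sum_kZ_{k-1}D_k$ is finite $P_{\rm m}$-almost surely, so $Z_{k-1}D_k\to0$. If $\limsup_k\mu_k<1$, then $\liminf_kZ_k>0$, and therefore $D_k\to0$. Since $D_k\in\{0,1\}$, it is eventually zero. At an equilibrium with detection-averse utilities, $\limsup_k\mu_k<1$ holds almost surely by Definition 1. ∎
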